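# Necessary and sufficient conditions for distributional universality in flow-based generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which families of Lipschitz vector fields generate universal models of probability measures, assuming only that the flows are reversible and include the translations. Wasserstein universality from compactly supported densities holds exactly when four obstructions are absent: a periodic quotient, a decoupled quotient, an affine quotient, and a conserved product of partial Jacobians. Total variation universality holds exactly when three obstructions are absent, and it forces the flows to approximate all block-triangular flows in a Sobolev topology. Each obstruction is a system of linear identities in the given fields and their first derivatives. No smoothness, interpolation or Lie rank hypothesis is made. Both results follow from a Fourier classification of the irreducible blocks of the dynamics.

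**Keywords:** flow-based generative models, neural ordinary differential equations, universal approximation, Wasserstein and total variation distances, Knothe–Rosenblatt maps.

## 1. Introduction

A flow-based generative model draws a point from a base law $\mu_{\mathrm B}$ and moves it along an equation $\dot x=f_{\theta(t)}(x)$. The architecture is the family $\mathcal F$ of available velocities. It is universal if the resulting laws can approach every target.

Álvarez-López, Cheng, Zhang and Li [1] study this property for the Wasserstein distances $W_p$ and for total variation (TV). They show that point interpolation is neither necessary nor sufficient for universality from absolutely continuous bases. They also prove sufficient conditions, which they apply to affine-invariant families, and identify two causes of failure: incompressibility and decoupled coordinates. Between these results lie the architectures with masked, tied or frozen weights, including autoregressive ones. This leads to the following question.

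*Can one list all the reasons for which a control family fails to be universal in $W_p$ or in TV?*

We answer it for every reversible Lipschitz family with an additive bias.

*Related work. Generative modeling.* Sufficient conditions for universality are known for autoregressive flows [2], affine couplings [3] and general invertible networks [4]. In particular, [4] derives TV universality from Sobolev approximation of maps. Negative results are known for flows with constant Jacobian [5] and for affine autoregressive flows with a fixed ordering [6].

*Characterizations for points and maps.* Cheng, Li, Lin and Shen [7] characterize interpolation for affine-invariant families. Cai and Tai [8] characterize uniform approximation of diffeomorphisms by one nonlinear field together with all affine fields. For a globally Lipschitz field, their condition is that the divergence be nonconstant. Both settings exclude invariant subspaces and periods, which account for most of the phenomena below.

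*Lie algebras of vector fields.* Agrachev and Kazandjian [9] compute the Lie algebra generated by translations and a divergence-free trigonometric polynomial on $\mathbb T^2$ and $\mathbb T^3$. Like them, we take brackets of Fourier modes, a method familiar from fluid mechanics [10]. The nonaffine blocks that we find belong to Cartan's list of infinite Lie algebras [11]. We do not use that classification, but we borrow its finite-type argument. We also borrow the span of conjugated fields from the orbit theorem [12], and the strategy of clustering before interpolating from [13, 14].

*Contributions.* Theorems 3.1 and 4.1 give necessary and sufficient conditions for universality in $W_p$ and in TV. The conditions can be tested without computing Lie brackets. Theorem 4.1 also shows that Sobolev approximation of triangular maps is necessary for TV universality. For masked networks, both criteria become conditions on the dependency graph.

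*Notation.* We write $\mathcal P_{\rm ac}$ for the absolutely continuous probability measures on $\mathbb R^d$, $\mathcal P_{\rm ac,c}$ for those with compact support, and $\mathcal P_p$ for the probability measures with finite $p$-th moment. The flow of $f$ is $\Phi^f_t$. We set $[v,w]=Dw\,v-Dv\,w$ and $g_*v=(Dg\,v)\circ g^{-1}$. The Lie derivative is $L_v$, and a subscript $\mathbb C$ denotes complexification.

## 2. Setup and main results

Let $d\ge1$ and let $\mathcal F$ be a family of globally Lipschitz vector fields on $\mathbb R^d$. As in [1], $\mathcal A_{\mathcal F}$ is the set of finite compositions of maps $\Phi_t^f$ with $f\in\mathcal F$ and $t>0$, and $\mathcal A_{\mathcal F}(\mu)=\{\Phi_\#\mu:\Phi\in\mathcal A_{\mathcal F}\}$.

The system has the *$W_p$-UAP on $\mathcal P_{\rm ac,c}$* if $\mathcal A_{\mathcal F}(\mu_{\mathrm B})$ is $W_p$-dense in $\mathcal P_p$ for every $\mu_{\mathrm B}\in\mathcal P_{\rm ac,c}$. It has the *TV-UAP on $\mathcal P_{\rm ac}$* if $\mathcal A_{\mathcal F}(\mu_{\mathrm B})$ is TV-dense in $\mathcal P_{\rm ac}$ for every $\mu_{\mathrm B}\in\mathcal P_{\rm ac}$.

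The standing hypothesis is:

**(H)** $\mathcal A_{\mathcal F}$ is closed under inversion and contains all translations.

It holds if $\mathcal F=-\mathcal F$ and $\mathcal F$ contains the constant fields. In particular, it holds for every nonzero affine-invariant family. Under (H), adding the constant fields changes neither $\mathcal A_{\mathcal F}$ nor any condition below, so we assume that they belong to $\mathcal F$.

**Definition 2.1 (Invariant subspaces and blocks).** A linear subspace $U$ is *invariant* if $f(x+u)-f(x)\in U$ for all $f\in\mathcal F$, $x\in\mathbb R^d$ and $u\in U$. The fields then induce a *quotient system* on $\mathbb R^d/U$, which also satisfies (H). For invariant $U\subsetneq U'$, we write $\operatorname{div}_{U'/U}f$ for the trace of the map induced by $Df$ on $U'/U$. It is defined almost everywhere.

A *maximal flag* is a chain $\mathbb R^d=U_0\supsetneq\dots\supsetneq U_k=\{0\}$ of invariant subspaces that cannot be refined. Its *blocks* are the spaces $U_{j-1}/U_j$, and $\operatorname{div}_j=\operatorname{div}_{U_{j-1}/U_j}$.

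In coordinates $(x_1,\dots,x_k)$ adapted to a flag, each field is *block-triangular*: $f_j$ depends only on $x_1,\dots,x_j$. One obstruction is common to both distances.

**Definition 2.2 (Periodic quotient).** Condition **(P)** holds if there are an invariant subspace $U$ and a vector $\gamma\notin U$ such that $f(x+\gamma)-f(x)\in U$ for all $f\in\mathcal F$ and all $x$.

We use the following topology on orientation-preserving, locally bi-Lipschitz homeomorphisms. We write $\Phi_\ell\to\Phi$ if the convergence is locally uniform and
$$D\Phi_\ell\to D\Phi,\qquad \log\det D\Phi_\ell\to\log\det D\Phi\qquad\text{in }L^q_{\rm loc}\text{ for all }q<\infty.\tag{2.1}$$
The corresponding closure of $\mathcal A_{\mathcal F}$ is $\overline{\mathcal A}_{\mathcal F}$.

To describe this closure, set
$$\mathcal F^\infty=\{\chi*f:\chi\in C_c^\infty(\mathbb R^d),\ f\in\mathcal F\},\qquad G=\mathcal A_{\mathcal F^\infty},$$
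$$\mathfrak g=\overline{\operatorname{span}}\{g_*f:g\in G,\ f\in\mathcal F^\infty\}.$$
Here the closure is taken for locally uniform convergence of all derivatives. The set $G$ is a group of smooth bi-Lipschitz maps containing the translations, and $\mathfrak g$ is $G$-invariant. The flow of each $g_*f$ lies in $G$, so differentiation shows that $\mathfrak g$ is a Lie algebra. Its flows can be approximated by attainable maps (Lemma A.1).

Both characterizations rest on the next result.

**Theorem 2.3 (Structure of a block).** *Assume that (H) holds and (P) does not. Let $U$ be a minimal nonzero invariant subspace, of dimension $n$. There are an invariant subspace $N$ and linear coordinates $(x,y)$, with $U=\{x=0\}$ and $N\subset\{y=0\}$, such that one of the following holds.*

1. ***Affine block.*** *Every $f\in\mathcal F\cup\mathfrak g$ has $y$-component $f^y=A_fy+b_f(x)$, with $A_f$ a constant matrix.*
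2. ***Full block.*** *The algebra $\mathfrak g$ contains every smooth $U$-valued field that is constant along $N$.*
3. ***Conformal block.*** *We have $n\ge2$, and one of the forms*
$$\omega=dy^1\wedge\dots\wedge dy^n,\qquad \omega=e^{y^n}dy^1\wedge\dots\wedge dy^n,\qquad \omega=\sum_{i=1}^{n/2}dy^{2i-1}\wedge dy^{2i}$$
*satisfies $L_{f^y(x,\cdot)}\omega=\lambda_f(x)\,\omega$ for all $f\in\mathcal F\cup\mathfrak g$. For the first and third forms, $\lambda_f$ is constant. The algebra $\mathfrak g$ contains every smooth $U$-valued field $z$ that is constant along $N$ and satisfies $L_{z(x,\cdot)}\omega=0$ for all $x$.*

We call the fields supplied by cases 2 and 3 *admissible*. A conformal block with the second form is called *exponential*. Applied to the quotient systems, the theorem describes every block of a maximal flag.

**Wasserstein.** Section 3 shows that all three kinds of block are compatible with universality. The first block must be nonaffine and influence all the others, and the blocks must be able to contract simultaneously.

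**Total variation.** Section 4 shows that every block must be full and that the invariant subspaces must form a chain.

Section 5 discusses the scope of the results. The proofs are in Appendices A–C.

## 3. Wasserstein distance

**Theorem 3.1.** *Assume (H). Fix a maximal flag and $p\in[1,\infty)$. The following are equivalent.*

(i) *The system has the $W_p$-UAP on $\mathcal P_{\rm ac,c}$.*

(ii) *For every $\mu_{\mathrm B}\in\mathcal P_{\rm ac,c}$, the set $\mathcal A_{\mathcal F}(\mu_{\mathrm B})$ is weakly dense in the probability measures on $\mathbb R^d$.*

(iii) *Neither (P) nor any of the following holds.*

- **(W1) Decoupled quotient.** *Two proper invariant subspaces have sum $\mathbb R^d$.*
- **(W2) Affine quotient.** *Some quotient system of positive dimension consists of affine fields.*
- **(W3) Conserved Jacobian product.** *There are $t_1,\dots,t_k\ge0$, not all zero, such that $\sum_jt_j\operatorname{div}_jf=0$ almost everywhere for all $f\in\mathcal F$.*

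The decoupled and divergence-free examples of [1] are instances of (W1) and (W3). The sign condition in (W3) matters, as the following example shows.

**Example 3.2.** Fix $s\in\mathbb R$ and consider on $\mathbb R^3$ the fields
$$\big(u(x_1),\ a\,x_2+\psi(x_1),\ s\,a\,x_3+\varphi(x_1)\big),$$
where $a\in\mathbb R$ and $u,\psi,\varphi$ are arbitrary Lipschitz functions. Every proper invariant subspace lies in $\{x_1=0\}$, which excludes (W1) and (W2). Condition (P) holds only for $s=0$, and (W3) holds exactly for $s\le0$. The system is therefore $W_p$-universal if and only if $s>0$.

To prove sufficiency, we construct a field in $\mathfrak g$ with many sinks inside a bounded trapping region. Its flow, interrupted by one translation, collapses the base measure onto finitely many light atoms. The absence of (W1) then allows these atoms to be moved independently.

## 4. Total variation distance

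A smooth diffeomorphism $\Psi$ of $\mathbb R^d$ is *increasing triangular* if $D\Psi$ is everywhere lower triangular with positive diagonal. This is the form of the Knothe–Rosenblatt rearrangement.

**Theorem 4.1.** *Assume (H). The following are equivalent.*

(i) *The system has the TV-UAP on $\mathcal P_{\rm ac}$.*

(ii) *Neither (P) nor any of the following holds.*

- **(T1) Conditional decoupling.** *There are two invariant subspaces neither of which contains the other.*
- **(T2) Fibrewise volume rescaling.** *There are invariant subspaces $U\subsetneq U'$ and a linear form $c$ vanishing on $U$ such that, for every $f\in\mathcal F$, the function $\operatorname{div}_{U'/U}f+c\circ f$ is invariant under translations by $U'$, up to null sets.*

(iii) *For some linear coordinates and some partition of them into blocks, $\overline{\mathcal A}_{\mathcal F}=\overline{\mathcal A}_{\mathcal T}$, where $\mathcal T$ is the family of all block-triangular Lipschitz fields.*

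(iv) *In some linear coordinates, $\overline{\mathcal A}_{\mathcal F}$ contains every increasing triangular diffeomorphism.*

Thus, up to a linear change of variables, a TV-universal family has one of at most $2^{d-1}$ closures. Remark 4.8 of [1] notes a resemblance between the construction given there and the Knothe–Rosenblatt map. By (iv), every TV-universal family satisfying (H) approximates the smooth Knothe–Rosenblatt maps of some basis, together with their derivatives.

Condition (W1) implies (T1), and (W2) implies (T2). Condition (W3) also implies (T2), for the last block with $t_j>0$. So TV universality implies $W_p$ universality. The converse fails in Example 3.2. For $d\ge2$ it also fails for the family of all Lipschitz fields with constant divergence.

**Corollary 4.2 (Masked networks).** *Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and nonaffine. Given a directed graph on $\{1,\dots,d\}$, with loops allowed, let*
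$$\mathcal F=\big\{x\mapsto w\,\sigma(a\cdot x+b)\,e_i:\ 1\le i\le d,\ w,b\in\mathbb R,\ a^j=0\text{ unless }j\to i\big\}.$$

(a) *The $W_p$-UAP on $\mathcal P_{\rm ac,c}$ holds if and only if every strongly connected component contains a loop and some vertex has a directed path to every other.*

(b) *The TV-UAP on $\mathcal P_{\rm ac}$ holds if and only if every strongly connected component contains a loop and any two vertices are joined by a directed path in at least one direction.*

## 5. Discussion

### 5.1 Point interpolation

Under (H), distributional universality implies interpolation of generic samples. Step 2 of Appendix B shows that, in suitable coordinates, a $W_p$-universal system approximately matches any two unlabeled samples of equal size whose points have distinct first coordinates.

In the other direction, for $d\ge2$, universal interpolation excludes nontrivial invariant subspaces, periods and affine systems. Only the volume conditions (W3) and (T2) then remain, for a single block.

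### 5.2 The standing hypothesis

Neither half of (H) can simply be removed. The Lipschitz fields with $\operatorname{div}f\ge0$ include the constants and exhibit none of our obstructions, yet their flows never increase the supremum of a density. The anchored family of [1, Prop. 4.2] is reversible and TV-universal, but its flows fix the origin, so Theorem 4.1(iv) fails.

We do not treat families without (H), approximation rates, or $W_p$ approximation from bases with unbounded support.

### 5.3 Other discrepancies

The convergence of log-Jacobians in (2.1) gives a consequence for likelihood training.

**Corollary 5.1.** *Assume (H) and the TV-UAP on $\mathcal P_{\rm ac}$. If $\mu_{\mathrm B}$ is the standard Gaussian and $\mu_\star$ has a bounded, compactly supported density, then*
$$\inf_{\Phi\in\mathcal A_{\mathcal F}}\mathsf{KL}(\mu_\star\,\|\,\Phi_\#\mu_{\mathrm B})=0.$$

## Appendix A. Preliminary results

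Three observations will be used throughout.

- Invariance of a subspace, and each identity in our obstructions, holds for $\mathcal F$ if and only if it holds for $\mathcal F^\infty$.
- The spanning fields of $\mathfrak g$ have their flows in $G$. Hence invariance of a subspace passes from $\mathcal F^\infty$ to $\mathfrak g$. So do the affine and conformal identities of Theorem 2.3, since they are closed linear conditions expressing that a flow lies in a given group.
- The spanning fields of $\mathfrak g$ project onto those of any quotient system. Hence the projection of $\mathfrak g$ is dense in the algebra of that system.

### A.1 Approximation by flows

**Lemma A.1.** *Assume (H). The set $\overline{\mathcal A}_{\mathcal F}$ is closed under composition. It contains $G$, the flow of every Lipschitz field whose mollifications lie in $\mathfrak g$, and the endpoint of every smooth isotopy from the identity whose velocity fields lie in $\mathfrak g$.*

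*If a compact set $\Omega$ is forward invariant under $v\in\mathfrak g$, then $\Phi^v_t|_\Omega$ is a uniform limit of attainable maps for every $t\ge0$.*

*Proof.* Let $K$ be compact. Suppose that locally bi-Lipschitz homeomorphisms $\Phi_\ell$ converge uniformly on $K$ to another one, $\Phi$, and that $\log\det D\Phi_\ell$ is bounded in $L^1(K)$. For $0<\delta<1$, change of variables gives
$$|K\cap\Phi_\ell^{-1}(E)|\le |E|/\delta+C/|\log\delta|.$$
By Lusin's theorem,
$$h\circ\Phi_\ell\to h\circ\Phi\ \text{ in measure on }K\quad\text{for every locally bounded Borel }h.\tag{A.1}$$
With the chain rule, this shows that composition is continuous in each factor separately. Hence $\overline{\mathcal A}_{\mathcal F}$ is closed under composition.

We next prove a stability statement. Let $u^\ell_t$ and $u_t$, for $t\in[0,1]$, be uniformly bounded and uniformly Lipschitz on a compact neighborhood $K'$ of the $u$-trajectories from $K$. Suppose that
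$$u^\ell_t-u_t=\sum_{i=1}^m a_i^\ell(t)f_i+r^\ell_t,$$
where the $f_i$ are fixed locally Lipschitz fields, $a_i^\ell\to0$ weakly-$*$ in $L^\infty$, and
$$\sup_t\big(\|r_t^\ell\|_{L^\infty(K')}+\|Dr^\ell_t\|_{L^1(K')}\big)\to0.$$
We claim that the flows $\Phi^\ell_t$ converge to $\Phi_t$ on $K$, uniformly and in the sense of (2.1).

Uniform convergence follows from Grönwall's inequality. For almost every $x$, the matrix $D\Phi_t^\ell(x)$ solves $\dot Y=Q^\ell Y$, where $Q^\ell=Du^\ell_t(\Phi^\ell_t(x))$ is uniformly bounded. Define $Q$ in the same way for $u$. By (A.1) and change of variables,
$$Q^\ell-Q-\sum_ia_i^\ell\,Df_i\circ\Phi_t\to0\qquad\text{in }L^1([0,1]\times K).$$
Therefore $\sup_t\big|\int_0^t(Q^\ell-Q)D\Phi_s\,ds\big|\to0$ in measure on $K$. Grönwall's inequality gives $D\Phi^\ell_t\to D\Phi_t$ in measure. These matrices and their inverses are uniformly bounded, which proves the claim.

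Call a locally Lipschitz field of at most linear growth *realizable* if its flow lies in $\overline{\mathcal A}_{\mathcal F}$ at all real times. By the claim, applied to fast periodic switching, the realizable fields form a vector space. By (H), this space contains the translates of the fields of $\mathcal F$.

Riemann sums for $\chi*f$ have bounded Lipschitz constants and converge locally uniformly, with derivatives converging in $L^1_{\rm loc}$. So the fields of $\mathcal F^\infty$ are realizable. It follows that $G\subset\overline{\mathcal A}_{\mathcal F}$ and that all finite linear combinations of the fields $g_*f$ are realizable.

A smooth path in $\mathfrak g$ can be approximated in $C^1(K')$ by piecewise constant paths of such combinations. This proves the statements about isotopies and about $\Omega$. Finally, the claim applies to the mollifications of a Lipschitz field. ∎

### A.2 Proof of Theorem 2.3

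Suppose first that $\partial_u\partial_{u'}f=0$ for all $f\in\mathcal F^\infty$ and $u,u'\in U$. Then $f^y=A(x)y+b(x)$, and the Lipschitz bound forces $A$ to be constant. This is case 1, with $N=\{0\}$. From now on we assume that some $\partial_u\partial_{u'}f$ is nonzero.

Let $\mathfrak b$ be the space of bounded $U_{\mathbb C}$-valued fields in $\mathfrak g_{\mathbb C}$. It is $G$-invariant, because the maps of $G$ are bi-Lipschitz and their derivatives preserve $U$. It contains $\partial_uf$ for $f\in\mathcal F^\infty$ and $u\in U$. For a real linear form $\zeta$ on $\mathbb R^d$, put
$$P(\zeta)=\{a\in U_{\mathbb C}:ae^{i\zeta}\in\mathfrak g_{\mathbb C}\},\qquad S=\{\zeta:P(\zeta)\ne0\}.$$
Then $P(-\zeta)=\overline{P(\zeta)}$. Taking the bracket of two plane waves gives
$$a\in P(\alpha),\ b\in P(\beta)\quad\Longrightarrow\quad\beta(a)b-\alpha(b)a\in P(\alpha+\beta).\tag{A.2}$$
As a linear function of $b$, this expression has determinant $\beta(a)^{n-1}(\beta(a)-\alpha(a))$. Hence
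$$a\in P(\alpha),\quad\beta\in S,\quad\beta(a)\notin\{0,\alpha(a)\}\quad\Longrightarrow\quad\alpha+\beta\in S.\tag{A.3}$$

Let $T$ range over the compactly supported distributions that annihilate $\mathfrak g$, and put $\widehat T(\zeta)a=\langle T,ae^{i\zeta}\rangle$ for $a\in U_{\mathbb C}$. Each $\widehat T$ is analytic in $\zeta$. By Hahn–Banach, $P(\zeta)=\bigcap_T\ker\widehat T(\zeta)$, so $S$ is closed.

For $z\in\mathfrak b$, translation invariance gives $\widehat T\,\widehat z=0$. Near a point outside $S$, some $n$ of the forms $\widehat T$ make up an invertible matrix. Thus $\widehat z$ is supported in $S$. Since $z$ is bounded, $\widehat z$ has order at most $d+1$. A distribution of order $s$ annihilates test functions whose derivatives up to order $s$ vanish on its support [15, Thm. 2.3.3]. Therefore
$$\phi^{d+2}\,\widehat z=0\qquad\text{for all }z\in\mathfrak b\text{ and all smooth }\phi\text{ vanishing on }S.\tag{A.4}$$

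**Step 1. The group generated by $S$.** Define
$$N=\bigcap_{\zeta\in S}\ker\zeta,\qquad\Gamma=\{\gamma\in\mathbb R^d:\zeta(\gamma)\in2\pi\mathbb Z\text{ for all }\zeta\in S\}.$$
Let $\gamma\in\Gamma$ and $z\in\mathfrak b$. By (A.4) with $\phi(\zeta)=e^{i\zeta(\gamma)}-1$, the bounded sequence $j\mapsto z(x+j\gamma)$ is polynomial, hence constant. So every field of $\mathfrak b$ is $\Gamma$-periodic. The same holds for $[f,z]$ with $f\in\mathcal F^\infty$, since this is a limit of fields of $\mathfrak b$.

It follows that $w=f(\cdot+\gamma)-f$ commutes with $\mathfrak b$. Also $\partial_uw=0$ for $u\in U$, since $\partial_uf\in\mathfrak b$. For $z=ae^{i\zeta}\in\mathfrak b$ we obtain $0=[w,z]=i\zeta(w)z$. Thus $w$ takes values in $N$.

Since $N\subset\Gamma$, this shows that $N$ is invariant. Since (P) fails, it also shows that $\Gamma=N$. By duality for closed subgroups of $\mathbb R^d$, the group $\langle S\rangle$ is dense in $\Lambda=N^\perp$.

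Some $\partial_uf\in\mathfrak b$ is not constant along $U$, so $U\not\subset N$. Minimality of $U$ gives $N\cap U=\{0\}$. Hence the restriction map $\Lambda\to U^*$ is onto. We fix coordinates with $U=\{x=0\}$ and $N\subset\{y=0\}$.

**Step 2. The set $S$ is not thin.** Call a set of frequencies *thin* if it lies in a finite union of hyperplanes $\{\zeta:\zeta(u_j)=t_j\}$ with $u_j\in U\setminus\{0\}$.

Choose $\alpha\in S$ with $\alpha|_U\ne0$, and $0\ne a\in P(\alpha)$. The set $\{\beta\in\Lambda:\beta(a)\in\mathbb Z\alpha(a)\}$ is a proper closed subgroup of $\Lambda$, so it omits some $\beta\in S$. By (A.3), $\beta+j\alpha\in S$ for all integers $j\ge0$. Consequently the space $\mathfrak b_0$ of restrictions to $U$ of fields of $\mathfrak b$ is infinite-dimensional.

Let $\mathfrak b_0^{(s)}$ consist of the degree-$s$ Taylor terms at $0$ of those fields of $\mathfrak b_0$ whose lower terms vanish. It is invariant under the group
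$$H=\{Dg(0)|_U:g\in G,\ g(0)=0\}.$$
Because $G$ contains the translations, $H$ contains the restriction to $U$ of the derivative of any $g\in G$ at any point. Thus $H$ is path-connected, and it is irreducible by minimality of $U$.

Suppose that $S$ is thin. By (A.4), the operator $\prod_j(-i\partial_{u_j}-t_j)^{d+2}$ annihilates $\mathfrak b_0$. Comparing lowest Taylor terms and applying $H$, we see that all the operators
$$\prod_j\partial_{hu_j}^{\,d+2},\qquad h\in H,$$
annihilate every $\mathfrak b_0^{(s)}$.

Their symbols have no common complex zero $\eta\neq0$. Indeed, each function $h\mapsto\eta(hu_j)$ is nonzero on $H$, because $Hu_j$ spans $U$. Their product is nonzero as well, because the Zariski closure of a connected linear group is an irreducible variety.

By the Nullstellensatz, the ideal generated by these operators contains all derivatives of some order $s$. Hence $\mathfrak b_0^{(s)}=0$. On $\mathfrak b_0$, the derivatives of order $s$ at $0$ are therefore linear functions of the lower ones. By translation invariance, the same relation holds at every point. Uniqueness for linear differential equations along rays now makes $\mathfrak b_0$ finite-dimensional, a contradiction.

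**Step 3. We have $S=\Lambda$.** For each $\delta\in\langle S\rangle$, repeated use of (A.3) gives a thin set $Z_\delta$ with $(S\setminus Z_\delta)+\delta\subset S$.

For thin $Z$, let $U_Z$ be the span of the spaces $P(\zeta)$ with $\zeta\in S\setminus Z$. Thin sets are stable under finite unions, so there is a smallest $U_Z$, which we call $U_*$. It is nonzero by Step 2.

Suppose that $\delta\in\langle S\rangle\setminus S$. Take $\zeta\in S\setminus(Z_\delta\cup Z_{-\delta})$ and $a\in P(\zeta)$. Then $\zeta\pm\delta\in S$, whereas $\pm\delta\notin S$. Apply (A.3) to $\bar a\in P(-\zeta)$ and conjugate. This gives
$$\delta(a),\ -\delta(a)\in\{-\zeta(a),-2\zeta(a)\}.$$
Adding the two relations yields $\zeta(a)=0$, and then $\delta(a)=0$. Thus $\delta$ vanishes on $U_*$.

So $S$ contains every element of $\langle S\rangle$ outside a proper subspace of $\Lambda$. Being closed, it equals $\Lambda$.

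**Step 4. The generic spaces $P(\zeta)$ span $U_{\mathbb C}$.** Let $r\ge1$ be the minimum of $\dim P$ on $\Lambda$. Below, *generic* means outside the zero set of a nonzero analytic function. Cramer's rule, applied to the forms $\widehat T$, provides $r$ analytic maps $\Lambda\to U_{\mathbb C}$ that form a basis of $P(\zeta)$ for generic $\zeta$.

Let $\mathfrak s$ consist of the fields of $\mathfrak b$ that are Schwartz functions on $\mathbb R^d/N$. Pairing translates with the distributions $T$ shows that a Schwartz field $z=\int_\Lambda\widehat z(\zeta)e^{i\zeta}d\zeta$ belongs to $\mathfrak s$ exactly when $\widehat z(\zeta)\in P(\zeta)$ for generic $\zeta$. So, at each point, the values of $\mathfrak s$ span the same space $U'$ as the generic $P(\zeta)$.

For $f\in\mathcal F^\infty$ and $z\in\mathfrak s$, the field $[f,z]$ is constant along $N$ by Step 1. Since $f$ has at most linear growth and bounded derivatives,
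$$[f,z]\in\mathfrak s.\tag{A.5}$$
Thus $Df\,z=Dz\,f-[f,z]$ takes values in $U'$. As $U'$ is stable under conjugation, it is the complexification of a nonzero invariant subspace. Hence $U'=U_{\mathbb C}$.

**Step 5. Identification of $P$.** Write $\eta=\zeta|_U$ and assume $r<n$, so that $n\geq2$. We show that, for generic $\zeta$, either
$$P(\zeta)=\ker(\eta-\kappa)\qquad\text{or}\qquad P(\zeta)=\mathbb C\,J\eta,\tag{A.6}$$
where $\kappa$ is a fixed complex linear form and $J$ is a fixed invertible skew matrix.

*Case $r\ge2$.* Let $\Pi_\zeta\subset U_{\mathbb C}\oplus\mathbb C$ be the graph of $\eta$, and let $\widetilde P(\zeta)$ be the part of it above $P(\zeta)$. For generic $(\alpha,\zeta)$, there is $b\in P(\zeta-\alpha)$ with $\alpha(b)\neq0$. If $a\in P(\alpha)$ and $(\zeta-\alpha)(a)=0$, then (A.2) gives $a\in P(\zeta)$. In other words,
$$\widetilde P(\alpha)\cap\Pi_\zeta\subset\widetilde P(\zeta).$$
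Fix a generic pair $\alpha,\alpha'$. By this inclusion, $\widetilde P(\alpha)\cap\widetilde P(\alpha')$ has dimension $r-1\ge1$. So $\Pi=\widetilde P(\alpha)+\widetilde P(\alpha')$ has dimension $r+1$.

A generic $\Pi_\zeta$ does not contain that intersection. The spaces $\widetilde P(\alpha)\cap\Pi_\zeta$ and $\widetilde P(\alpha')\cap\Pi_\zeta$ then span a space of dimension $2(r-1)-(r-2)=r$. Hence $\widetilde P(\zeta)=\Pi\cap\Pi_\zeta$. By Step 4, $\Pi$ projects onto $U_{\mathbb C}$. Thus $r=n-1$ and $\Pi$ is the graph of a form $\kappa$, which gives the first alternative.

*Case $r=1$, $n=2$.* For generic $(\alpha,\zeta)$, take nonzero $a\in P(\alpha)$ and $b\in P(\zeta)$, so that $\alpha(b)\ne0$. Apply (A.2) with $a$, and then with $\bar a\in P(-\alpha)$. After subtracting a multiple of $b$ and dividing by $\alpha(b)$, we obtain
$$(\zeta-\alpha)(a)\,\bar a-(\zeta+\alpha)(\bar a)\,a\in P(\zeta).\tag{A.7}$$
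If $a$ and $\bar a$ are independent for some generic $\alpha$, define $\kappa$ by $\kappa(a)=\alpha(a)$ and $\kappa(\bar a)=-\alpha(\bar a)$. The vector (A.7) then spans $\ker(\eta-\kappa)$.

Otherwise $a$ can be taken real, and (A.7) reads $\alpha(a)a\in P(\zeta)$. By Step 4, the line $P(\zeta)$ is not constant. So $\alpha(a)=0$, which is the first alternative with $\kappa=0$.

*Case $r=1$, $n\ge3$.* Let $a(\cdot)$ be the analytic generator of $P$. For generic $(\alpha,\beta,\zeta)$, the vectors $a=a(\alpha)$, $b=a(\beta)$ and $e=a(\zeta)$ are independent by Step 4. Apply (A.2) to $a,b$, and then to the result and $e$. This shows that the line $P(\alpha+\beta+\zeta)$ is spanned by a vector $t_1a+t_2b+t_3e$ with
$$t_1/t_2=-\alpha(b)/\beta(a).$$
Multiplying the three cyclic versions of this relation gives
$$\alpha(b)\,\beta(e)\,\zeta(a)=-\beta(a)\,\zeta(b)\,\alpha(e).$$
Fix $\zeta$ and set $\tilde a(\alpha)=\alpha(e)\,a(\alpha)/\zeta(a(\alpha))$. The identity becomes $\alpha(\tilde a(\beta))=-\beta(\tilde a(\alpha))$. Letting $\beta|_U$ run through a generic basis of $U^*$, we see that $\tilde a(\alpha)=J(\alpha|_U)$ with $J$ linear and skew. By Step 4, $J$ is invertible. This proves (A.6).

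Finally, we use $P(-\zeta)=\overline{P(\zeta)}$. In the first alternative, $\eta+\kappa$ and $\eta-\bar\kappa$ are proportional for generic $\eta$. Since $n\ge2$, this forces $\kappa=ic$ with $c$ real. In the second, generic real vectors are eigenvectors of $J^{-1}\bar J$. This matrix is therefore scalar, and $J$ can be taken real.

**Step 6. Conclusion.** Plane waves with generic frequencies in $\Lambda$ span a dense subspace of $C^\infty(\mathbb R^d/N)$. If $r=n$, we are therefore in case 2.

Otherwise, let $\omega$ be $e^{c(y)}dy^1\wedge\dots\wedge dy^n$ or the constant symplectic form determined by $J$. A linear change of $y$ brings it, up to a constant factor, to one of the listed forms. By the Poincaré lemma with parameters, every smooth $U$-valued field that is constant along $N$ and preserves $\omega$ on each fibre has a potential $h$, smooth on $\mathbb R^d/N$:
$$z^j=\sum_l(\partial_{y^l}+c_l)h^{jl}\quad(h^{jl}=-h^{lj}),\qquad\text{respectively}\qquad z=J\nabla_yh.\tag{A.8}$$
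When $h$ is a generic plane wave, this field lies in $\mathfrak g_{\mathbb C}$ by (A.6). By density, it does so for every $h$.

By (A.6), every field of $\mathfrak s$ preserves $\omega$ on the fibres. Let $f\in\mathcal F^\infty$, and let $z$ have a potential with compact support in $\mathbb R^d/N$. Then
$$[f,z]=D_xz\,f^x(x)+[f^y,z],$$
where the last bracket is taken in $y$. The left side preserves $\omega$ by (A.5), and so does the first term on the right. Hence $L_zL_{f^y}\omega=0$.

In the symplectic case, choose $z$ to vanish at a given point with an arbitrary linear Hamiltonian part. At that point, $L_{f^y}\omega$ is then invariant under the symplectic group, so it is a multiple of $\omega$. For a volume form this is automatic. Thus $L_{f^y}\omega=\lambda_f\,\omega$ and $z\cdot\nabla_y\lambda_f=0$. The value of $z$ at a point is arbitrary, so $\lambda_f$ depends only on $x$.

If $\omega$ has constant coefficients, the bounded field $f^y(x,\cdot)-f^y(x',\cdot)$ has constant divergence. Integrating over large balls shows that this constant is zero. Hence $\lambda_f(x)=\lambda_f(x')$. ∎

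## Appendix B. Proofs of Section 3 (Wasserstein)

*Proof of Theorem 3.1.* The implication (i)⇒(ii) is immediate.

**(ii)⇒(iii).** Property (ii) passes to quotient systems. For the first three obstructions we work in the relevant quotient.

Under (P), attainable maps commute with a translation $\tau_\gamma$, where $\gamma\neq0$. They preserve the class of measures $\frac12(\nu+(\tau_\gamma)_\#\nu)$. Such a measure gives mass at most $1/2$ to any ball of diameter less than $|\gamma|$, so it cannot approach $\delta_0$.

Under (W1), the quotient by the intersection of the two subspaces is decoupled. As in [1], it preserves the weakly closed class of product measures.

Under (W2), the quotient preserves the class of measures that are symmetric about some point. This proper class is weakly closed, because the centres of a tight sequence stay bounded.

Under (W3), let $J_j=\det D_{x_j}\Phi_j$ for an attainable $\Phi$. Liouville's formula gives $\prod_jJ_j^{t_j}=1$ almost everywhere. So at almost every point, some $J_j$ is at least $1$. The map $x_j\mapsto\Phi_j(x)$ is injective. Change of variables and Fubini's theorem therefore bound the volume of
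$$\{x\in[0,1]^d:J_j\ge1,\ |\Phi_j(x)|<\varepsilon\}$$
by $C\varepsilon$ for $\varepsilon<1$, with $C$ independent of $\Phi$. Thus the uniform measure on the cube cannot approach $\delta_0$.

**(iii)⇒(i).** Apply Theorem 2.3 to the block $U_{j-1}/U_j$ of the system on $\mathbb R^d/U_j$. Let $x_j$ be its coordinate $y$, and let $N_j$ be its subspace $N$. Then $(x_1,\dots,x_k)$ are linear coordinates on $\mathbb R^d$. For $v\in\mathfrak g$, the component $v_j$ depends only on $x_1,\dots,x_j$. It is constant along $N_j$, because $N_j$ is invariant and lies in $\{x_j=0\}$. The first block is not affine, since (W2) fails.

**Step 1. Simultaneous contraction rates.** Call a block *rigid* if it is affine, or conformal and not exponential. On a rigid block, $\operatorname{div}_jv$ is constant for every $v\in\mathfrak g$.

Let $\varrho(v)$ collect the matrices $A_v$ of the affine blocks and the numbers $\operatorname{div}_jv$ of the other rigid blocks. Up to sign, $\varrho$ is a representation of $\mathfrak g$. It is a direct sum of irreducible ones, by maximality of the flag.

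The vectors $(\operatorname{div}_jv)_{j\text{ rigid}}$, with $v\in\mathfrak g$, form a linear subspace. If it missed the open negative orthant, a separating hyperplane would give (W3). So some $v$ makes all these numbers negative.

A completely reducible Lie algebra of matrices is the direct sum of its centre and its derived algebra [16, Ch. I, §6]. The derived algebra has zero trace on each summand. Hence there is $v^0\in\mathfrak g$ with the same negative traces and with $\varrho(v^0)$ central. By Schur's lemma, each matrix $A_{v^0}$ has an irreducible real minimal polynomial. Its eigenvalues therefore have a common real part, which is negative. If no block is rigid, we take $v^0=0$.

Let $\mathfrak n=\ker\varrho$, and let $\mathfrak n_j$ be the closure of its projection to $\mathbb R^d/U_j$. Both are Lie algebras. The algebra $\mathfrak n$ contains the constant fields and all partial derivatives of fields of $\mathfrak g$. Every admissible field is the $y^1$-derivative of an admissible field, as one sees by integrating the field or its potential (A.8). Consequently
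$$\mathfrak n_j\text{ contains all admissible fields of block }j.\tag{B.1}$$

**Step 2. Interpolation.** Let $p_1,\dots,p_m$ have distinct components in the first block. We show that $v\mapsto(v(p_1),\dots,v(p_m))$ maps $\mathfrak g$ onto $(\mathbb R^d)^m$.

*Claim.* For every $j$, every $s$ and every admissible field $w$ of the first block, there is $v\in\mathfrak n$ with two properties. The $s$-jet of $v_1-w$ vanishes at $p_1$, and the $s$-jets of $v_1,\dots,v_j$ vanish at $p_2,\dots,p_m$.

These conditions involve finitely many continuous linear functionals, so it suffices to find $v$ in $\mathfrak n_j$. For $j=1$, cut off $w$ or its potential and use (B.1).

For $j>1$, write $w=[w',w'']$, where $w'=\partial_{y^1}$ and $w''$ are admissible. Let $v',v''$ be the fields given by the claim for $j-1$ and $s+1$, projected to $\mathbb R^d/U_j$. By (B.1), we can make their $j$-th components independent of $x_j$ without changing the earlier ones:

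- In an affine block, they are already independent of $x_j$, since $\varrho$ vanishes on $\mathfrak n$.
- In a full block or a rigid conformal block, they are admissible and can be subtracted.
- In an exponential block, they differ from $\lambda(x_1,\dots,x_{j-1})\,\partial_{y^n}$ by an admissible field.

Every term of $[v',v'']$ now contains, as an undifferentiated factor, a component of $v'$ or $v''$ of index less than $j$. So this bracket has the required jets, which proves the claim.

Let $E_s$ be the space of values at $p_1$ of the fields of $\mathfrak g$ whose $s$-jets vanish at $p_2,\dots,p_m$. These spaces decrease, so they equal some $E$ for large $s$. The claim gives $E+U_1=\mathbb R^d$. For $f\in\mathcal F^\infty$ we have
$$[v,f-f(p_1)](p_1)=Df(p_1)\,v(p_1),$$
so $Df(p_1)E_{s+1}\subset E_s$. As $\mathcal F^\infty$ is translation invariant, $E$ is an invariant subspace. Since (W1) fails, $E=\mathbb R^d$. Exchanging the roles of the points proves surjectivity.

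Finitely many fields $g_*f$ therefore span $(\mathbb R^d)^m$ at this configuration. By the inverse function theorem, its $G$-orbit is open. The configurations whose first scalar coordinates are strictly increasing form a convex set, so they all lie in one $G$-orbit.

**Step 3. A field with many sinks.** Fix $\mu_{\mathrm B}\in\mathcal P_{\rm ac,c}$, with support $K$, and a number $M>0$. We introduce coordinates $\xi_j$ on each block.

- On an exponential block, replace $y^n$ by $e^{y^n}-1$.
- On an affine block, choose linear coordinates in which $A_{v^0}$ has negative definite symmetric part.
- On the other blocks, keep $y$.

Each form $\omega$ now has constant coefficients, so the radial field $\xi_j$ rescales it at a constant positive rate.

On the first block, for $\kappa>0$, define
$$w_\kappa(\xi)=-\kappa\Big(\tfrac1M\sin M\xi^1,\ (2-\cos M\xi^1)\,\xi^2,\ \xi^3,\dots,\xi^n\Big),$$
keeping only the first entry if $n=1$. For $n\ge2$, the field $w_\kappa+\kappa\xi$ is a divergence-free planar field in $(\xi^1,\xi^2)$. It is thus admissible for every nonaffine type.

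Put $\vartheta=M\xi^1$ and call $\Sigma_l=\{|\vartheta-l\pi|\le\pi/12\}$ the $l$-th strip. Let $B_1$ be a compact box whose interior contains $0$ and the projection of $K$, with first side $|\vartheta|\le2\pi L+\pi/2$ for some integer $L$. On $B_1$, the field $w_\kappa$ has the following properties, each open in $C^1(B_1)$.

(a) It points strictly inward along $\partial B_1$.

(b) Outside the interiors of the strips, its first entry is nonzero and has the sign of $-\sin\vartheta$.

(c) On the even strips, its derivative has negative definite symmetric part for a fixed inner product.

For (c), note that the derivative is triangular with negative diagonal there. It suffices to give $\xi^1$ a large weight.

We construct $v\in v^0+\mathfrak n$ and compact convex sets $B_2,\dots,B_k$, with $K\subset\Omega=\prod_jB_j$, such that $v_1$ satisfies (a)–(c) and, for $j\ge2$:

(d) On $\Omega$, the component $v_j$ points strictly inward along $\partial B_j$, and $D_{\xi_j}v_j$ has negative definite symmetric part.

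Start from $v=v^0$, and suppose that the blocks before $j$ have been treated. If block $j$ is affine, then $v_j=A_{v^0}\xi_j+b(\xi_1,\dots,\xi_{j-1})$, and any large ball $B_j$ satisfies (d).

Suppose that block $j$ is not affine. If it is exponential, first add a constant multiple of $\partial_{y^n}$ to $v$, so that $\lambda_v<0$ on $B_1\times\dots\times B_{j-1}$. If it is rigid, then $\lambda_v<0$ by the choice of $v^0$. In each case there is a smooth function $\kappa$ of the earlier blocks, positive on that product, such that $v_j+\kappa\xi_j$ is admissible. For a full block we take $\kappa=1$.

By (B.1), adding an element of $\mathfrak n$ makes $v_j$ arbitrarily $C^1$-close to $-\kappa\xi_j$ on a given compact set, while changing the earlier components arbitrarily little. This gives (d) for any prescribed box $B_j$ whose interior contains $0$ and the projection of $K$. The earlier conditions survive because they are open. For $j=1$, the function $\kappa$ is constant, and we aim at $w_\kappa$ instead of $-\kappa\xi_1$. This completes the construction.

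The set $\Omega$ is forward invariant under $v$, and so is each convex set $\Omega\cap\Sigma_{2l}$ with $|l|\le L$. On the latter, $Dv$ is block triangular, and its diagonal blocks have negative definite symmetric parts. After weighting the blocks suitably, the same holds for $Dv$ itself. The flow therefore contracts $\Omega\cap\Sigma_{2l}$ to a single point $p_l$.

**Step 4. Transport.** Let $\mathcal O$ be the $W_p$-closure of $\mathcal A_{\mathcal F}(\mu_{\mathrm B})$. It is invariant under attainable maps, because they are Lipschitz. By Lemma A.1, its compactly supported members remain in $\mathcal O$ under $G$. Those supported in $\Omega$ also remain in $\mathcal O$ under $\Phi^v_t$ for $t\ge0$. On $\Omega$, weak convergence and $W_p$ convergence agree.

By (b), each trajectory in $\Omega$ eventually stays in one strip $\Sigma_l$, and its initial point satisfies $|\vartheta-l\pi|\le2\pi$. Hence any limit point $\mu'$ of $(\Phi_t^v)_\#\mu_{\mathrm B}$, as $t\to\infty$, belongs to $\mathcal O$ and is supported on the strips.

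Translate $\mu'$ so that $\vartheta$ increases by $\pi/3$. Its support stays in $\Omega$ and now avoids all strips. Under the flow of $v$, the translates of $\Sigma_{2l-1}$ and $\Sigma_{2l}$ both converge to $p_l$. Thus $\mathcal O$ contains a measure
$$\sum_la_l\delta_{p_l},\qquad a_l\le\mu_{\mathrm B}\{|M\xi^1-2\pi l|\le3\pi\}.$$
The points $p_l$ have increasing first coordinates. By absolute continuity, $\max_la_l\to0$ as $M\to\infty$.

Finite sums $\sum_ib_i\delta_{q_i}$ with strictly increasing first coordinates are dense in $\mathcal P_p$. Given one, divide the atoms $p_l$ into consecutive groups whose masses differ from the $b_i$ by at most $\max_la_l$. By Step 2, a single map of $G$ sends the $i$-th group arbitrarily close to $q_i$ for every $i$. Letting $M\to\infty$ gives $\sum_ib_i\delta_{q_i}\in\mathcal O$. Hence $\mathcal O=\mathcal P_p$. ∎

## Appendix C. Proofs of Sections 4 and 5 (total variation)

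*Proof of Theorem 4.1.*

**(i)⇒(ii).** The TV-UAP passes to quotient systems. So we may assume that $U=\{0\}$ in (P) and (T2), and that the two subspaces in (T1) intersect trivially.

Under (P), the continuous nonconstant function $\mu\mapsto|\mu-(\tau_\gamma)_\#\mu|_{\rm TV}$ is conserved. No orbit is dense.

Under (T1), attainable maps have the form $(\phi(x),\psi(x,y),\chi(x,z))$. They preserve the densities that satisfy
$$\rho(x,y,z)\,\rho(x,y',z')=\rho(x,y,z')\,\rho(x,y',z)\qquad\text{a.e.}$$

Under (T2), write $U'=\{x=0\}$. We may take $c=c(y)$, since $f^x$ depends only on $x$. The divergence of each $f$ with respect to $\mathfrak m=e^{c(y)}dx\,dy$ then depends only on $x$. So does the $\mathfrak m$-Jacobian of each attainable map. These maps therefore preserve the measures whose $\mathfrak m$-density $\rho$ satisfies
$$\rho(x,y)\,\rho(x,y')\,\big(\rho(x,y)-\rho(x,y')\big)=0\qquad\text{a.e.}$$

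Each of the last two classes is nonempty and proper. Each is TV-closed, because an $L^1$-convergent sequence has a subsequence converging almost everywhere. So (i) fails in all three cases.

**(ii)⇒(iii).** Since (T1) fails, the invariant subspaces form a single maximal flag. Apply Theorem 2.3 to each block. An affine or conformal block would give (T2), so every block is full. Its subspace $N$ is comparable with the block and meets it trivially, so $N=\{0\}$.

Let $\mathfrak g_j$ be the algebra of the system on $\mathbb R^d/U_j$. It contains every smooth field $(0,\dots,0,z)$, and its projection is dense in $\mathfrak g_{j-1}$. Being closed, it contains $(u,0)$ for all $u\in\mathfrak g_{j-1}$. By induction, $\mathfrak g$ contains every smooth block-triangular field. Lemma A.1 gives $\mathcal A_{\mathcal T}\subset\overline{\mathcal A}_{\mathcal F}$, and $\mathcal F\subset\mathcal T$ gives the reverse inclusion of closures.

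**(iii)⇒(iv).** The family $\mathcal T$ satisfies (H). By cutoff and mollification of each component, its algebra contains all smooth block-triangular fields. If $\Psi$ is increasing triangular, then $(1-t)\mathrm{Id}+t\Psi$ is a smooth isotopy with triangular velocity fields. Lemma A.1 gives $\Psi\in\overline{\mathcal A}_{\mathcal T}$.

**(iv)⇒(i).** Pushforward by a homeomorphism is a TV isometry, and finite Gaussian mixtures are TV-dense in $\mathcal P_{\rm ac}$. It thus suffices to treat two such mixtures $\mu$ and $\nu$, with densities $\rho$ and $\rho'$.

Their successive conditional distribution functions are smooth and have positive derivatives. So the Knothe–Rosenblatt map $\Psi$ from $\mu$ to $\nu$ is an increasing triangular diffeomorphism, and $\rho=(\rho'\circ\Psi)\det D\Psi$. For attainable $\Phi_\ell\to\Psi$,
$$|(\Phi_\ell)_\#\mu-\nu|_{\rm TV}=\int\big(\rho-(\rho'\circ\Phi_\ell)\det D\Phi_\ell\big)_+\,dx\to0.$$
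Indeed, the integrand is bounded by $\rho$ and tends to zero locally in measure. ∎

*Proof of Corollary 4.2.* The family is symmetric, and taking $a=0$ gives the coordinate translations. So (H) holds.

Ordering the strongly connected components gives a chain of invariant coordinate subspaces, which we refine to a maximal flag. If a component has no loop, the divergences of its blocks sum to zero. This is (W3), which implies (T2), and both universality properties fail.

Suppose that every component has a loop, so that every vertex lies on a cycle. Let $U$ be invariant and contain a vector with nonzero $j$-th coordinate. The fields $\sigma(ax^j+b)e_i$ show that $e_i\in U$ whenever $j\to i$. Following a cycle gives $e_j\in U$. Thus the invariant subspaces are exactly the coordinate subspaces of vertex sets closed under successors, and the blocks are the components.

For a loop $i\to i$, the field $\sigma(x^i)e_i$ is nonaffine and has nonzero divergence in exactly one block. This excludes (W2) and (W3).

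Condition (T2), applied to $\sigma(\pm x^i)e_i$ for a loop in $U'/U$, would make both $\pm\sigma'+c(e_i)\sigma$ constant. Then $\sigma$ would be affine.

If $\gamma\notin U$, choose $j$ with $\gamma^j\ne0$ and $e_j\notin U$, and an edge $j\to i$ within the component of $j$. For suitable $a$, the field $\sigma(ax^j)e_i$ is not $\gamma$-periodic modulo $U$. This excludes (P).

Only (W1) and (T1) remain. The first fails exactly when a single component has no incoming edge from another. The second fails exactly when the components are totally ordered by reachability. ∎

*Proof of Corollary 5.1.* Let $\rho_\star$ and $\rho_{\mathrm B}$ be the two densities, and let $0<\varepsilon<1/2$. Take finite Gaussian mixtures $\rho_\ell\to\rho_\star$ almost everywhere. The functions
$$\rho_\star\log\frac{\rho_\star}{(1-\varepsilon)\rho_\ell+\varepsilon\rho_{\mathrm B}}$$
are supported in a fixed compact set and are bounded above uniformly in $\ell$. By Fatou's lemma, the upper limit of their integrals is at most $-\log(1-\varepsilon)$. So some finite Gaussian mixture $\nu$ has $\mathsf{KL}(\mu_\star\|\nu)<2\varepsilon$.

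Let $\Psi$ be the Knothe–Rosenblatt map from $\nu$ to $\mu_{\mathrm B}$, in the coordinates of Theorem 4.1(iv), and take attainable $\Phi_\ell\to\Psi$. The maps $\Phi_\ell^{-1}$ are attainable. The log-density of $(\Phi_\ell^{-1})_\#\mu_{\mathrm B}$ is
$$\log\rho_{\mathrm B}\circ\Phi_\ell+\log\det D\Phi_\ell,$$
which converges in $L^1_{\rm loc}$ to that of $\nu$. Hence $\mathsf{KL}(\mu_\star\|(\Phi_\ell^{-1})_\#\mu_{\mathrm B})\to\mathsf{KL}(\mu_\star\|\nu)<2\varepsilon$. ∎
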